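\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem,booktabs,tabularx}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{namedassumption}[1]
 {\par\medskip\noindent\textbf{Assumption #1.}\ \itshape}{\par\medskip}
\setlist[enumerate]{label=\textup{(\alph*)},itemsep=1pt,topsep=3pt}

\newcommand{\dt}{{\Delta t}}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cU}{\mathcal U}

\title{A Short Proof of the End-to-End Guarantee for Continuous-Time
Policy Iteration from Discrete-Time Off-Policy Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the problem of learning to control an unknown diffusion from
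one off-policy batch of discrete-time transitions. Yao, Zhang, Yang and
Zhu introduced PhiBE policy iteration (PhiBE-PI) for this problem and
proved a local end-to-end bound on the suboptimality of its output. Their
proof compares the iterates with the optimal value of a surrogate control
problem. It requires two transfer theorems, regularity theory for a fully
nonlinear HJB equation, and the Alexandrov--Bakelman--Pucci estimate.

We prove the same guarantee, under the same assumptions, with none of
these tools. The Bellman residual of the iterates contracts in $L^2$ of
the discounted occupation measure of any competing control, and the same
norm bounds what that control can gain. Both facts follow from It\^o's
formula. The argument also removes a factor of the radius from the bound
and improves the dimension-dependent exponent of the evaluation error
from $1/d$ to $2/(d+1)$.
\end{abstract}

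\section{Introduction}

A controller for a continuous-time system must often be learned from
records taken at a fixed interval $\dt$. The PhiBE approach
\cite{PhiBE,OptimalPhiBE,PhiBEQ} keeps the differential form of the
Bellman equation and substitutes moments of the recorded increments for
the unknown coefficients. Yao, Zhang, Yang and Zhu \cite{YZYZ} built on it
a policy iteration (PI) scheme that uses a single batch. Their main
result \cite[Theorem~4.14]{YZYZ} bounds the loss of the returned policy
in the original control problem; see \cite{YaoZhu} for a
linear--quadratic counterpart. The difficulty is that evaluation errors
are small only on average and only on a bounded region, whereas greedy
improvement acts at every state.

One route to such a bound follows the distance from the iterates to the
optimal value. Kerimkulov, \v{S}i\v{s}ka and Szpruch \cite{KSS} prove
exponential convergence and stability in this way, using backward SDEs
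along an optimal trajectory. For entropy-regularized problems, Ma, Wang
and Zhang \cite{MWZ} give a short probabilistic analysis of exact PI, and
Jiao et al.\ \cite{Jiao} allow errors measured in uniform norms. The
proof in \cite{YZYZ}, which adapts an argument of Guo, Tran and Zhang
\cite{GTZ}, also takes this route, with the optimal value of the PhiBE
surrogate as its target. The surrogate covariance can depend on the
action, so this target solves a fully nonlinear equation. Its Hessian
must be bounded, and the result must then be transferred to the true
dynamics.

A second route follows the Bellman residual, as suggested by the
interpretation of PI as Newton's method \cite{PB}. Miao \cite{Miao} has
recently used it to prove convergence of exact PI with controlled
diffusion. That argument relies on monotonicity of the values, which is
lost when policies are evaluated from data.

We take the second route and obtain a contraction from the choice of
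norm. We insert the surrogate policy values into the \emph{true} Bellman
equation and measure the residual in $L^2(\nu)$, where $\nu$ is the
discounted occupation measure of an arbitrary competing control. Dynkin's
identity for $\nu$ is then applied to three test functions. A policy
value shows that the residual bounds the competitor's gain. The squared
difference of consecutive values shows that the residual contracts. A
smoothed distance function shows that small balls have small
$\nu$-measure, which connects $\nu$ to the sampling distribution. No
optimal policy is needed, and no HJB equation is solved.

Each of these devices has a precedent. The first is the
performance-difference identity \cite{KL}. The second is the standard
energy estimate for backward SDEs, applied to PI in \cite{KSS}; it appears
in pointwise form in \cite{YZYZ}, and related coercivity estimates are
used for reinforcement learning in \cite{MouZhu,Mou}. The third is the
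classical computation behind Tanaka's formula. Our contribution is to
combine them under one measure, so that they replace the transfer,
nonlinear regularity and maximum-principle arguments of \cite{YZYZ}. The
remaining steps, on linear regularity, policy evaluation and action
coverage, are shortened versions of arguments in \cite{YZYZ,PhiBE} and
are proved here in full. Beyond It\^o calculus, we quote only linear
Schauder theory, differentiability of an SDE in its initial point, and
the scalar inequalities of Hoeffding and Bernstein.

Sections~\ref{sec:setup} and~\ref{sec:alg} recall the model and the
algorithm. Section~\ref{sec:theory} states the component estimates and
derives the guarantee from them. The appendices prove those estimates,
with the central argument in Appendix~\ref{app:pi}.

\section{Problem setup and the surrogate evaluator}\label{sec:setup}

\subsection{The control problem and the data}

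An admissible control from $x\in\R^d$ is a progressively measurable
process $a_t$ with values in an action set $\cA$, together with a weak
solution of
\[
 ds_t=b(s_t,a_t)\,dt+\sigma(s_t,a_t)\,dW_t,\qquad s_0=x.
\]
Its return is $J:=\E\int_0^\infty e^{-\beta t}r(s_t,a_t)\,dt$. We write
$V^\pi(x)$ for the return of the feedback $a_t=\pi(s_t)$ and $V^*(x)$ for
the supremum of all returns. Restricting this supremum to feedback
policies can only decrease the gap that we bound. With
$\Sigma:=\sigma\sigma^\top$, the generator is
$\cL^a:=b(s,a)\cdot\nabla+\frac12\Sigma(s,a):\nabla^2$.

The data are $n$ independent copies $(s_i,a_i,r_i,s_i')$ of a tuple
$(s,a,r(s,a),s')$. Here $(s,a)\sim\mu$, and $s'$ is the state reached from
$s$ after applying the constant action $a$ for time $\dt$. We write
$\Delta s:=s'-s$ and denote the average over the batch by $\E_n$.

\subsection{The PhiBE approximation of the $Q$-function}

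Let $\cL^a_\dt$ be the generator with drift and covariance
\[
 b_\dt(s,a):=\frac{\E[\Delta s\mid s,a]}{\dt},\qquad
 \Sigma_\dt(s,a):=\frac{\E[\Delta s\Delta s^\top\mid s,a]}{\dt}.
\]
For a state--action function $f$, put $\bar f^\pi(s):=f(s,\pi(s))$. The
surrogate value $V^\pi_\dt$ is the discounted return of $\bar r^\pi$ along
the diffusion with coefficients $\bar b_\dt^\pi,\bar\Sigma_\dt^\pi$.
Lemma~\ref{lem:reg} shows that it is a classical solution of its linear
evaluation equation. Hence the PhiBE $Q$-function, defined by the first
identity below, also satisfies the second:
\begin{equation}\label{eq:Q}
 \beta Q^\pi_\dt=r+\cL^a_\dt V^\pi_\dt,\qquad
 Q^\pi_\dt(s,\pi(s))=V^\pi_\dt(s).
\end{equation}

\section{PhiBE-PI with Linear Features}\label{sec:alg}

Fix features $\Phi:\R^d\times\cA\to\R^{d_\phi}$. To each unit vector
$u\in\R^{d_\phi}$ attach a greedy policy
$\pi_u(s)\in\arg\max_a\Phi(s,a)^\top u$. Let $\Pi_\Phi$ be the set of
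these policies, and put $\Phi^u(s):=\Phi(s,\pi_u(s))$. The empirical
Galerkin system for $\pi_u$ is $\widehat A_u\widehat\theta_u=\widehat c$,
where
\begin{equation}\label{eq:Ahat}
 \widehat A_u:=\E_n\Bigl[\Phi\Bigl(\beta\Phi
   -\frac{\Delta s}{\dt}\cdot\nabla\Phi^u
   -\frac{\Delta s\Delta s^\top}{2\dt}:\nabla^2\Phi^u\Bigr)^{\!\top}\Bigr],
 \qquad \widehat c:=\E_n[r\Phi].
\end{equation}
The fitted critic is $\widehat Q^{\pi_u}:=\Phi^\top\widehat\theta_u$.

The algorithm \cite[Algorithm~2]{YZYZ} starts from a unit vector $u_0$
and sets $u_{k+1}:=\widehat\theta_{u_k}/|\widehat\theta_{u_k}|$. It keeps
$u_k$ if the system is singular or its solution is zero. Writing
$\pi_k:=\pi_{u_k}$, it returns $\pi_N$. Whenever $\widehat A_{u_k}$ is
invertible, including when $\widehat\theta_{u_k}=0$, we have
\begin{equation}\label{eq:greedy}
 \pi_{k+1}(s)\in\arg\max_{a\in\cA}\widehat Q^{\pi_k}(s,a).
\end{equation}

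\section{Reduction to the Bellman Residual and Main Guarantee}
\label{sec:theory}

We begin by bounding the suboptimality of $\pi_N$ by a Bellman residual.
We then estimate the evaluation error, state its effect on the
iteration, and combine the two estimates.

\subsection{Standing assumptions and the master inequality}

Fix $R\ge1$ and let $B_R$ be the ball of radius $R$ about the origin.
Performance is measured by $\|f\|_\varrho^2:=\int f^2\varrho\,ds$, where
$\varrho$ is any probability density supported in $B_R$. The following
assumptions are those of \cite{YZYZ}.

\begin{namedassumption}{A1 (Dynamics)}
The set $\cA\subset\R^m$ is compact. For an open neighborhood $\cU_\cA$
of $\cA$, the functions $r,b,\sigma$ are $C^3$ on $\R^d\times\cU_\cA$,
with bounded derivatives of orders $0$ to $3$. On $\R^d\times\cA$ we have
$\Sigma(s,a)=\Sigma_0(s)\succeq\lambda_0I$, where $\lambda_0>0$.
\end{namedassumption}

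\begin{namedassumption}{A2 (Features and policies)}
For a bounded open neighborhood $\cU_\cK$ of the set $\cK$ in A3:
\begin{enumerate}
\item $\Phi$ is $C^2$ on $\cU_\cK\times\cU_\cA$, with $|\Phi|\le B_\Phi$
and bounded first and second derivatives there.
\item Each $\pi_u$ is $C^1$ on $\R^d$ and $C^2$ on $\cU_\cK$, with
$\|\nabla\pi_u\|\le B_{\pi,1}$ on $\R^d$ and
$\|\nabla^2\pi_u\|\le B_{\pi,2}$ on $\cU_\cK$.
\item $\|\nabla^j\Phi^u-\nabla^j\Phi^{u'}\|\le L_j|u-u'|$ on $\cU_\cK$
for $j=0,1,2$.
\item $G_\Phi:=\E_\mu[\Phi\Phi^\top]\succeq g_*I$, where $g_*>0$.
\end{enumerate}
\end{namedassumption}

\begin{namedassumption}{A3 (Sampling)}
The law $\mu$ has a density supported in $\cK\times\cA$, where $\cK$ is
compact and contains $\overline{B_{2R}}$ in its interior. Let $\bar\mu$
be its state marginal.
\begin{enumerate}
\item For a.e.\ $a$, the function $\mu(\cdot,a)$ is $C^2$ on $\R^d$, and
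its derivatives of orders $0$ to $2$ have a bound independent of $a$.
\item We have $\bar\mu\ge m_R>0$ a.e.\ on $B_{2R}$. For each
$h\in(0,h_A]$ there is $c_h\in(0,1]$ such that
$\int_{\cA\cap B(a_0,h)}\mu(s,a)\,da\ge c_h\bar\mu(s)$ for a.e.\
$s\in B_{2R}$ and all $a_0\in\cA$.
\end{enumerate}
\end{namedassumption}

\paragraph{Conventions.}
The suprema of $|r|,|b|,\|\sigma\|$ are $r_{\max},b_{\max},\sigma_{\max}$,
and matrix norms are operator norms. A constant $C$ depends only on the
dimensions, the data in A1, and $B_{\pi,1}$. A constant $C_\Phi$ may also
depend on the other constants in A2. Both may change between occurrences.
Neither depends on $n,N,\delta,\beta,\dt$, and $C$ does not depend on
$R$, $\varrho$ or $\mu$. Throughout, A1--A3 hold, $\beta\ge1$ is
sufficiently large, and $\dt\le1$ is sufficiently small, meaning that
$\beta\ge C_\Phi$ and $\dt\le1/C$.

The functions $r,b,\sigma$ are Lipschitz in $a\in\cA$ uniformly in $s$,
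and so is $\Phi$ for $s\in\cU_\cK$. Indeed, nearby actions are joined by a
segment in $\cU_\cA$, and boundedness handles all other pairs.

\begin{lemma}[Regularity of the surrogate]\label{lem:reg}
\leavevmode
\begin{enumerate}
\item The coefficients $b_\dt,\Sigma_\dt$ are $C^2$ in $s$, with
derivatives of orders $0$ to $2$ bounded by $C$. They are $C$-Lipschitz
in $a$.
\item We have $|b_\dt-b|+\|\Sigma_\dt-\Sigma_0\|\le C\dt$. In particular,
$\Sigma_\dt\succeq\lambda_0I/2$.
\item For $\pi\in\Pi_\Phi$, the function $v=V^\pi_\dt$ is $C^2$ and
solves $\beta v=\bar r^\pi+\cL_\dt^{\pi(s)}v$. The quantities $\beta|v|$,
$\sqrt\beta\,|\nabla v|$ and $\|\nabla^2v\|$ are bounded on $\R^d$ by a
constant $H>0$ with the same dependencies as $C$.
\end{enumerate}
\end{lemma}

Appendix~\ref{app:reg} contains the proof.

\paragraph{The master inequality.}
Fix the batch, a point $x\in B_R$, and any admissible control from $x$,
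with return $J$. Its discounted occupation measure is the probability
measure $\nu$ on $\R^d\times\cA$ given by
\[
 \nu(f):=\beta\,\E\int_0^\infty e^{-\beta t}f(s_t,a_t)\,dt,
 \qquad \|f\|_\nu:=\nu(|f|^2)^{1/2}.
\]
If $\psi\in C^2(\R^d)$ has bounded first and second derivatives, It\^o's
formula for $e^{-\beta t}\psi(s_t)$ gives Dynkin's identity
\begin{equation}\label{eq:dynkin}
 \nu(\beta\psi-\cL^a\psi)=\beta\psi(x).
\end{equation}
The terminal term vanishes because $\E|s_t-x|\le C(1+t)$. Define the
advantage and the Bellman residual of the $k$th surrogate value, using
the true generator:
\[
 v_k:=V^{\pi_k}_\dt,\qquad q_k:=r+\cL^av_k-\beta v_k,\qquad
 g_k(s):=\max_{a\in\cA}q_k(s,a).
\]
By \eqref{eq:Q}, we have
$q_k-\beta(Q^{\pi_k}_\dt-v_k)=(\cL^a-\cL^a_\dt)v_k$.
Lemma~\ref{lem:reg}(b)--(c) therefore provides a number $\eta=C\dt$ such
that, for all $k$,
\begin{equation}\label{eq:eta}
 \bigl|q_k-\beta(Q^{\pi_k}_\dt-v_k)\bigr|\le\eta,
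 \qquad\text{and hence}\qquad |q_k(s,\pi_k(s))|\le\eta .
\end{equation}
Since $\nu(r)=\beta J$, the choice $\psi=v_N$ in \eqref{eq:dynkin} gives
$\beta(J-v_N(x))=\nu(q_N)\le\|g_N\|_\nu$. The same identity for the
feedback $\pi_N$ gives $\beta|V^{\pi_N}(x)-v_N(x)|\le\eta$, by
\eqref{eq:eta}. Thus
\begin{equation}\label{eq:master}
 \beta\bigl(J-V^{\pi_N}(x)\bigr)\le\|g_N\|_\nu+\eta .
\end{equation}
Both returns on the left belong to the original problem, so no transfer
estimate will be needed.

\subsection{Policy-evaluation error}

The policies $\pi_k$ depend on the batch, so we evaluate all of
$\Pi_\Phi$ on one event. Set
\[
 \epsilon_{\rm PE}:=\sup_{\pi\in\Pi_\Phi}
   \|Q^\pi_\dt-\widehat Q^\pi\|_{L^2(\mu)},\qquad
 \Lambda:=\log(4d_\phi/\delta)+\max\{d_\phi-1,1\}\log(3n),
\]
and $\|f\|_{*,\pi}:=\|f\|_{L^2(\mu)}+\|\bar f^\pi\|_{L^2(\bar\mu)}
+\|\bar f^\pi\|_{L^\infty(\cK)}$.

\begin{theorem}[Uniform evaluation from one batch]\label{thm:pe}
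There are constants $C_{\rm sam},C_{\rm fs},C_{\rm gal}$ with the
following property. If $\delta\in(0,1)$ and
\begin{equation}\label{eq:sample}
 n\ge C_{\rm sam}(1+\beta^{-2}\dt^{-1})\Lambda,
\end{equation}
then with probability at least $1-\delta$ all $\widehat A_u$ are
invertible, all $|\widehat\theta_u|$ are bounded by the deterministic
number $C_\theta\le C_\Phi/\beta$ in \eqref{eq:Ctheta}, and
\begin{equation}\label{eq:pe}
 \epsilon_{\rm PE}\le
 C_{\rm gal}\sup_{\pi\in\Pi_\Phi}\inf_\theta
   \|Q^\pi_\dt-\Phi^\top\theta\|_{*,\pi}
 +C_{\rm fs}\Bigl(\frac1\beta+\frac1{\beta^2\sqrt\dt}\Bigr)
   \sqrt{\frac\Lambda n}.
\end{equation}
The constants $C_{\rm sam},C_{\rm fs}$ have the dependencies of $C_\Phi$.
The constant $C_{\rm gal}$ depends in addition on the bounds in A3(a) and
the volume of $\cK\times\cA$.
\end{theorem}

We prove this in Appendix~\ref{app:pe}.

\subsection{Policy-iteration error}

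Let $L_r,L_b,L_\Sigma,L_\Phi$ be action-Lipschitz constants of
$r,b_\dt,\Sigma_\dt,\Phi$ on $B_{2R}\times\cA$, and let $B_b,B_\Sigma$
bound $|b_\dt|,\|\Sigma_\dt\|$ there. As in \cite[Appendix~E.3]{YZYZ},
define the deterministic envelopes
\begin{equation}\label{eq:LM}
\begin{aligned}
 L&:=L_r+L_bH\beta^{-1/2}+\tfrac d2L_\Sigma H+\beta L_\Phi C_\theta,\\
 M&:=r_{\max}+B_bH\beta^{-1/2}+\tfrac d2B_\Sigma H+\beta B_\Phi C_\theta.
\end{aligned}
\end{equation}
By \eqref{eq:Q}, the score error is
\[
 f_k:=\beta(Q^{\pi_k}_\dt-\widehat Q^{\pi_k})
 =r+b_\dt\cdot\nabla v_k+\tfrac12\Sigma_\dt:\nabla^2v_k
  -\beta\Phi^\top\widehat\theta_{u_k}.
\]
On the event of Theorem~\ref{thm:pe}, it is therefore $L$-Lipschitz in
$a$ and bounded by $M$ on $B_{2R}\times\cA$. The error-conversion map
$\Gamma$ of \cite{YZYZ} is given by
\begin{equation}\label{eq:Gamma}
 \Omega(\epsilon):=m_R^{-1/2}\inf_{0<h\le h_A}
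  \bigl\{c_h^{-1/2}\beta\epsilon+hL\,\bar\mu(B_{2R})^{1/2}\bigr\},
 \qquad
 \Gamma(\epsilon):=M^{1-1/d}\,\Omega(\epsilon)^{1/d}.
\end{equation}
Both maps are nondecreasing.

\begin{theorem}[Propagation of the evaluation error]\label{thm:pi}
Suppose that, for each $k<N$, the relation \eqref{eq:greedy} holds, $f_k$
is $L$-Lipschitz in $a$ on $B_{2R}\times\cA$, and
$\|f_k\|_{L^2(\mu)}\le\beta\epsilon$. Then, for all $x\in B_R$,
\[
 0\le V^*(x)-V^{\pi_N}(x)\le\frac C\beta
 \Bigl[2^{-N}+\dt+e^{-R}
 +\min\{1,\beta\,\Omega(\epsilon)^2\}^{1/(d+1)}\Bigr].
\]
\end{theorem}

This statement is deterministic. It is proved in Appendix~\ref{app:pi}
by estimating the right side of \eqref{eq:master}.

\subsection{The local end-to-end theorem}

\begin{theorem}[End-to-end guarantee]\label{thm:main}
Assume A1--A3, and let $R\ge1$, $N\ge1$ and $\delta\in(0,1)$. Let $\beta$
be sufficiently large, let $\dt$ be sufficiently small, and let $n$
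satisfy \eqref{eq:sample}. With probability at least $1-\delta$, the
evaluation error satisfies \eqref{eq:pe} and
\begin{equation}\label{eq:main}
 \sup_{B_R}|V^*-V^{\pi_N}|\le
 C_{\rm prop}\bigl[2^{-N}+\Gamma(\epsilon_{\rm PE})+\dt+e^{-R}\bigr].
\end{equation}
The constant $C_{\rm prop}$ depends only on the dimensions, the data in
A1, and $B_{\pi,1}$. In particular, the bound of
\cite[Theorem~4.14]{YZYZ},
\[
 \|V^*-V^{\pi_N}\|_\varrho\le
 C_{\rm ST}(\beta^{-2}+\beta^{-3/2})\dt
 +C_{\rm prop}R\bigl[2^{-N/2}+\Gamma(\epsilon_{\rm PE})+\dt+e^{-R}\bigr],
\]
holds for every $\varrho$ and every $C_{\rm ST}\ge0$.
\end{theorem}

\begin{proof}
On the event of Theorem~\ref{thm:pe}, Theorem~\ref{thm:pi} applies with
$\epsilon=\epsilon_{\rm PE}$. Write $\Omega=\Omega(\epsilon_{\rm PE})$.
Since $\beta\ge1$ and $2/(d+1)\ge1/d$,
\[
 \beta^{-1}\min\{1,\beta\Omega^2\}^{1/(d+1)}
 \le\min\{1,\Omega\}^{2/(d+1)}
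 \le\Omega^{1/d}\le\max\{1,M^{-1}\}\,\Gamma(\epsilon_{\rm PE}).
\]
Lemma~\ref{lem:reg}(b) gives $B_\Sigma\ge\lambda_0/2$, so
$M^{-1}\le4/(\lambda_0H)\le C$. This proves \eqref{eq:main}. The last
assertion follows because $R\ge1$ and $\varrho$ is a probability density
on $B_R$.
\end{proof}

\begin{remark}[Polynomial action coverage]
If $c_h\ge c_{\rm ac}h^{q_{\rm ac}}$, the choice
$h=\epsilon^{2/(q_{\rm ac}+2)}$ gives
$\Omega(\epsilon)=O(\epsilon^{2/(q_{\rm ac}+2)})$ as $\epsilon\to0$, with
the other parameters fixed. The evaluation term in Theorem~\ref{thm:pi}
is then $O(\epsilon^{4/[(d+1)(q_{\rm ac}+2)]})$. This agrees with the rate
$\epsilon^{2/[d(q_{\rm ac}+2)]}$ of \cite{YZYZ} for $d=1$ and improves it
for $d\ge2$.
\end{remark}

Table~\ref{tab:compare} lists the tools used by the two proofs.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.2}
\begin{tabularx}{\linewidth}{@{}>{\raggedright\arraybackslash}p{0.21\linewidth}
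 >{\raggedright\arraybackslash}X>{\raggedright\arraybackslash}X@{}}
\toprule
Step & Proof in \cite{YZYZ} & Present proof\\
\midrule
Surrogate to true values & Two transfer estimates from
 \cite{OptimalPhiBE} & Identity \eqref{eq:dynkin} for $v_N$\\
Regularity of values & Schauder theory, viscosity uniqueness, fully
 nonlinear $C^{2,\alpha}$ estimates & Schauder theory\\
Contraction & Weighted differential inequalities, summed over the
 iterations & Identity \eqref{eq:dynkin} for $(v_{k+1}-v_k)^2$\\
Average to pointwise error & Alexandrov--Bakelman--Pucci estimate
 & Identity \eqref{eq:dynkin} for a smoothed distance, and Fubini's
 theorem\\
Concentration & Matrix, vector and scalar inequalities
 & Scalar inequalities\\
\bottomrule
\end{tabularx}
\caption{Ingredients of the two proofs.}\label{tab:compare}
\end{table}

\section{Conclusion}

The end-to-end guarantee for PhiBE-PI follows from a one-step recursion
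for the Bellman residual, measured along a competing control. In this
formulation the surrogate dynamics contribute only an additive error
$O(\dt)$, and the optimal value enters only as a supremum of returns.

The scope of the result is that of \cite{YZYZ}: the discount is large,
the covariance does not depend on the action, and the greedy policies
are regular. We do not know whether the exponent $2/(d+1)$ is optimal
for this algorithm.

\appendix

\section{Regularity under the Standing Assumptions}\label{app:reg}

\subsection{Moment coefficients and policy values}

We use two textbook facts.
\begin{enumerate}[label=(F\arabic*)]
\item Suppose that the coefficients of an SDE have bounded continuous
derivatives of orders $0$ to $3$. Then its solution is twice continuously
differentiable in mean square with respect to the initial point, and the
derivatives solve the formally differentiated equations. For $t\le1$,
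each moment of these derivatives is bounded in terms of its order, the
coefficient bounds and the dimensions \cite[Chapter~2]{KrylovCDP}.
\item Let the symmetric matrix field $A\succeq\lambda I$, with
$\lambda>0$, the vector field $B$ and the function $f$ be bounded and
Lipschitz on $\R^d$. Then $U-B\cdot\nabla U-\frac12A:\nabla^2U=f$ has a
$C^2$ solution for which $U,\nabla U,\nabla^2U$ are bounded in terms of
$d$, $\lambda$, and the sup norms and Lipschitz constants of $A,B,f$
\cite[Section~4.3]{KrylovHolder}.
\end{enumerate}

\begin{proof}[Proof of Lemma~\ref{lem:reg}]
(a) Let $X_t$ start from $s$ under the constant action $a$, and put
$Y_t=Y_t^a:=X_t-s$. Use one Brownian motion for all $(s,a)$. Let $Z_t$ be
either a partial derivative of $Y_t$ in $s$ of order $0$, $1$ or $2$, or
the quotient $(Y^a_t-Y^{a'}_t)/|a-a'|$. Then $Z_t$ is an It\^o process
starting at zero, whose drift and diffusion coefficients are bounded by
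$C$ in $L^2$ for $t\le1$. For derivatives this follows from (F1) and the
chain rule. For the quotient, the coefficients are bounded by
$C(1+|Z_t|)$, and Gronwall's inequality applies. Hence
\begin{equation}\label{eq:Z}
 |\E Z_t|+\E|Z_t|^2\le Ct,\qquad t\le1.
\end{equation}
The corresponding derivative or quotient of $b_\dt$ is $\E Z_\dt/\dt$.
By the product rule, that of $\Sigma_\dt$ is a sum of at most four terms
$\E[Z_\dt\widetilde Z_\dt^\top]/\dt$, with $Z,\widetilde Z$ as above.
Now \eqref{eq:Z} and Cauchy--Schwarz give (a).

(b) It\^o's formula gives
\begin{align*}
 b_\dt(s,a)&=\frac1\dt\int_0^\dt\E\, b(X_t,a)\,dt,\\
 \Sigma_\dt(s,a)&=\frac1\dt\int_0^\dt
 \E\bigl[\Sigma_0(X_t)+b(X_t,a)Y_t^\top+Y_tb(X_t,a)^\top\bigr]dt.
\end{align*}
It also gives $|\E\varphi(X_t)-\varphi(s)|\le Ct$ for each entry
$\varphi$ of $b(\cdot,a)$ or $\Sigma_0$. Finally,
$\|\E[b(X_t,a)Y_t^\top]\|\le b_{\max}|\E Y_t|+C\E|Y_t|^2\le Ct$ by
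\eqref{eq:Z}. These bounds prove (b).

(c) By (a) and A2(b), the functions
$\bar r^\pi,\bar b^\pi_\dt,\bar\Sigma^\pi_\dt$ are bounded and Lipschitz
with constant $C$. Apply (F2) to
\[
 A(y)=\bar\Sigma^\pi_\dt(y/\sqrt\beta),\qquad
 B(y)=\beta^{-1/2}\,\bar b^\pi_\dt(y/\sqrt\beta),\qquad
 f(y)=\bar r^\pi(y/\sqrt\beta).
\]
Its hypotheses hold uniformly for $\beta\ge1$. The function
$v(s):=U(\sqrt\beta\,s)/\beta$ satisfies the stated equation and bounds.
It\^o's formula along the surrogate diffusion shows that $v=V^\pi_\dt$.
\end{proof}

\subsection{Tails of the displacement}

For any admissible control from $x$ and any $\xi\in\R^d$, the exponential
supermartingale gives
$\E e^{\xi\cdot(s_t-x)}\le
\exp\{t(b_{\max}|\xi|+\sigma_{\max}^2|\xi|^2/2)\}$. It follows that
\begin{equation}\label{eq:tails}
 \E e^{2|s_t-x|}\le2^de^{Ct}\quad(t\ge0),\qquad
 \E e^{|s_t-x|^2/(Ct)}\le2\quad(0<t\le1).
\end{equation}
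For the first bound, sum over $\xi\in\{-2,2\}^d$. For the second,
Chernoff's bound shows that the coordinates of $(s_t-x)/\sqrt t$ have
Gaussian tails, uniformly for $t\le1$.

\section{Uniform One-Batch Policy Evaluation}\label{app:pe}

This appendix proves Theorem~\ref{thm:pe}. By A2(a)--(b), $\Phi^u$ and
its first two derivatives are bounded by $C_\Phi$ on $\cU_\cK$.
Conditioning on $(s,a)$ in \eqref{eq:Ahat} gives
\[
 A_u:=\E\widehat A_u=\beta G_\Phi-\E_\mu[\Phi(\cL^a_\dt\Phi^u)^\top],
 \qquad c:=\E\widehat c=\E_\mu[r\Phi].
\]
The second term of $A_u$ has norm at most $C_\Phi$. For large $\beta$,
the smallest singular values therefore satisfy
$\alpha:=\inf_u\sigma_{\min}(A_u)\ge\beta g_*/2$. Put
$\theta_u:=A_u^{-1}c$. We bound the two terms in
\begin{equation}\label{eq:split}
 Q^{\pi_u}_\dt-\widehat Q^{\pi_u}
 =\Phi^\top(\theta_u-\widehat\theta_u)
  +(Q^{\pi_u}_\dt-\Phi^\top\theta_u).
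\end{equation}

\subsection{Finite-sample error}

We use Bernstein's inequality in the following form
\cite[Section~2.8]{Vershynin}. If $Z$ is a real function of one sample,
$\E e^{|Z|/K}\le2$ and $0<t\le n$, then
$|\E_nZ-\E Z|\le c_0K\sqrt{t/n}$ with probability at least $1-2e^{-t}$,
where $c_0$ is an absolute constant.

Put $T:=1+|\Delta s|^2/\dt$, so that $\E e^{T/C}\le2$ by
\eqref{eq:tails}. Let $\zeta_u$ be an entry of the matrix averaged in
\eqref{eq:Ahat}, multiplied by $\pm(\beta+\dt^{-1/2})^{-1}$. Both
$|\Delta s|/\dt$ and $|\Delta s|^2/\dt$ are at most $\dt^{-1/2}T$. Hence
A2(c) and the feature bounds give a constant $\kappa=C_\Phi$ with
\[
 |\zeta_u|\le\kappa T,\qquad
 |\zeta_u-\zeta_{u'}|\le\kappa T|u-u'|.
\]
By comparing volumes, the unit sphere has a $1/n$-net with at most
$(3n)^{d_\phi}$ points. For a net point $u'$, set
$Z:=\zeta_{u'}+\kappa T/n$. If $|u-u'|\le1/n$, then
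$\zeta_u\le Z\le\zeta_u+2\kappa T/n$, and so
\[
 \E_n\zeta_u-\E\zeta_u\le\E_nZ-\E Z+C_\Phi/n .
\]
Since $|Z|\le2\kappa T$, Bernstein's inequality applies with $K=C_\Phi$
and $t=2\Lambda$; here $t\le n$ once $C_{\rm sam}\ge2$. Summed over
entries, signs and net points, the failure probability is at most
$4d_\phi^2(3n)^{d_\phi}e^{-2\Lambda}\le\delta/2$. Apply also Hoeffding's
inequality to each coordinate of $\widehat c$, with failure probability
$\delta/(2d_\phi)$. With probability at least $1-\delta$, we obtain
\begin{equation}\label{eq:conc}
\begin{aligned}
 \sup_u\|\widehat A_u-A_u\|&\le C_\Phi(\beta+\dt^{-1/2})\sqrt{\Lambda/n},\\
 |\widehat c-c|&\le r_c:=r_{\max}B_\Phi\sqrt{2d_\phi\log(4d_\phi/\delta)/n}.
\end{aligned}
\end{equation}
For $C_{\rm sam}$ large enough, \eqref{eq:sample} makes the first bound
at most $\beta g_*/4\le\alpha/2$. Every $\widehat A_u$ is then
invertible, and
\begin{equation}\label{eq:Ctheta}
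 |\widehat\theta_u|\le C_\theta:=2(|c|+r_c)/\alpha\le C_\Phi/\beta .
\end{equation}
Insert \eqref{eq:conc} and \eqref{eq:Ctheta} into
$A_u(\widehat\theta_u-\theta_u)
=(A_u-\widehat A_u)\widehat\theta_u+\widehat c-c$. This gives
\begin{equation}\label{eq:fs}
 \|\Phi^\top(\widehat\theta_u-\theta_u)\|_{L^2(\mu)}
 \le C_\Phi(\beta^{-1}+\beta^{-2}\dt^{-1/2})\sqrt{\Lambda/n}.
\end{equation}

\subsection{Galerkin error}

Let $\pi=\pi_u$, take any $\theta\in\R^{d_\phi}$, and put
$f:=Q^\pi_\dt-\Phi^\top\theta$. Then
$\bar f^\pi=V^\pi_\dt-(\Phi^u)^\top\theta$ is $C^2$ on $\cU_\cK$, and
\eqref{eq:Q} gives
\[
 A_u(\theta_u-\theta)=c-A_u\theta
 =\beta\,\E_\mu[\Phi f]-\E_\mu[\Phi\,\cL^a_\dt\bar f^\pi].
\]
For a.e.\ $a$, the density $\mu(\cdot,a)$ is $C^2$ with compact support in
$\cU_\cK$. Integration by parts in $s$ thus has no boundary terms:
\[
 \E_\mu[\Phi\,\cL^a_\dt\bar f^\pi]=\int_{\cK\times\cA}\bar f^\pi
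 \Bigl[\tfrac12\sum_{i,j}\partial_{ij}(\Sigma_{\dt,ij}\Phi\mu)
 -\sum_i\partial_i(b_{\dt,i}\Phi\mu)\Bigr]ds\,da .
\]
The bracket is bounded uniformly in $\dt$, by Lemma~\ref{lem:reg}(a),
A2(a) and A3(a). Since $\alpha\ge\beta g_*/2$ and $\beta\ge1$, we get
$|\theta_u-\theta|\le C'\|f\|_{*,\pi}$, where $C'$ has the dependencies
allowed for $C_{\rm gal}$. Therefore
\[
 \|Q^\pi_\dt-\Phi^\top\theta_u\|_{L^2(\mu)}
 \le(1+B_\Phi C')\inf_\theta\|Q^\pi_\dt-\Phi^\top\theta\|_{*,\pi}.
\]
Together with \eqref{eq:split} and \eqref{eq:fs}, this proves
Theorem~\ref{thm:pe}.\qed

\section{Contraction of the Bellman Residual}\label{app:pi}

As in \eqref{eq:master}, let $\nu$ be the occupation measure of an
admissible control from $x\in B_R$. For $S\subset\R^d$, we abbreviate
$\nu(S\times\cA)$ to $\nu(S)$. All constants are independent of $x$ and
of the control.

\subsection{Two estimates under the occupation measure}

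\begin{lemma}[Energy inequality]\label{lem:energy}
If $w\in C^2(\R^d)$ is bounded together with its first two derivatives,
then
$\sqrt{\lambda_0\beta}\,\|\nabla w\|_\nu\le\|\beta w-\cL^aw\|_\nu$.
\end{lemma}

\begin{proof}
With $F:=\beta w-\cL^aw$, we have
\[
 (\beta-\cL^a)(w^2)=2wF-\beta w^2-\nabla w^\top\Sigma_0\nabla w
 \le F^2/\beta-\lambda_0|\nabla w|^2 .
\]
By \eqref{eq:dynkin}, the left side has $\nu$-integral
$\beta w(x)^2\ge0$.
\end{proof}

\begin{lemma}[From Lebesgue measure to occupation measure]\label{lem:lip}
If $z:\R^d\to[0,1]$ is $1$-Lipschitz, then
\[
 \|z\|_\nu\le Ce^{-R}
 +C\min\bigl\{1,\beta\|z\|_{L^2(B_{2R})}^2\bigr\}^{1/(d+1)} .
\]
\end{lemma}

\begin{proof}
For large $\beta$, \eqref{eq:tails} gives $\nu(e^{2|s-x|})\le C$. Outside
$S:=B_{2R-1}$ we have $|s-x|\ge R-1$. Hence $\nu(S^c)\le Ce^{-2R}$, and
so $\|z\mathbf 1_{S^c}\|_\nu\le Ce^{-R}$.

Next we bound the measure of a ball $B(y,\rho)$. The function
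$\psi(s):=(\rho^2+|s-y|^2)^{1/2}$ satisfies $|\nabla\psi|\le1$ and
$\nabla^2\psi\succeq\rho^2\psi^{-3}I$. Its Hessian is thus positive
everywhere and at least $I/(3\rho)$ on the ball. By \eqref{eq:dynkin},
\begin{equation}\label{eq:ball}
 \frac{\lambda_0}{6\rho}\,\nu(B(y,\rho))
 \le\nu\bigl(\tfrac12\Sigma_0:\nabla^2\psi\bigr)
 =\beta\,\nu(\psi-\psi(x))-\nu(b\cdot\nabla\psi)
 \le\beta\,\nu(|s-x|)+b_{\max}\le C\beta .
\end{equation}

Now let $s\in S$. Every $y$ with $|y-s|<z(s)/2$ lies in $B_{2R}$ and
satisfies $z(y)>z(s)/2>|y-s|$. These points fill a ball of radius
$z(s)/2$, so
\[
 z(s)^{d+1}\le C\int_{B_{2R}}z(y)\,\mathbf 1_{\{|s-y|<z(y)\}}\,dy .
\]
Integrate over $s\in S$ against $\nu$. Fubini's theorem and
\eqref{eq:ball} with $\rho=z(y)$ give
\[
 \nu(z^{d+1}\mathbf 1_S)\le C\beta\int_{B_{2R}}z(y)^2\,dy .
\]
The left side is also at most $1$. Since $d+1\ge2$, Jensen's inequality
gives $\|z\mathbf 1_S\|_\nu\le\nu(z^{d+1}\mathbf 1_S)^{1/(d+1)}$, which
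completes the proof.
\end{proof}

\subsection{The residual recursion}

\begin{proof}[Proof of Theorem~\ref{thm:pi}]
For $k<N$, let $e_k(s):=g_k(s)-q_k(s,\pi_{k+1}(s))\ge0$ be the amount by
which the chosen action falls short of maximizing $q_k(s,\cdot)$.

\smallskip\noindent\emph{Step 1: contraction.}
Put $w:=v_{k+1}-v_k$, so that $q_k-q_{k+1}=\beta w-\cL^aw$. Because
$\Sigma_0$ does not depend on the action, this function varies by at most
$2b_{\max}|\nabla w(s)|$ as $a$ ranges over $\cA$. At $a=\pi_{k+1}(s)$ it
is within $\eta$ of $g_k(s)-e_k(s)$, by \eqref{eq:eta}. Hence, for all
$(s,a)$,
\begin{equation}\label{eq:key}
 |q_k(s,a)-g_k(s)-q_{k+1}(s,a)|\le D(s)
 :=e_k(s)+\eta+2b_{\max}|\nabla w(s)| .
\end{equation}
We use \eqref{eq:key} twice. Since $\max_a(q_k-g_k)=0$, it gives
$|g_{k+1}|\le D$. It also gives $|\beta w-\cL^aw|\le|g_k|+D$. For
$\beta\ge36b_{\max}^2/\lambda_0$, Lemma~\ref{lem:energy} then yields
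\[
 \|D\|_\nu\le\|e_k\|_\nu+\eta+\tfrac13\bigl(\|g_k\|_\nu+\|D\|_\nu\bigr).
\]
The function $D$ is bounded, so we may absorb the last term and obtain
\[
 \|g_{k+1}\|_\nu\le\|D\|_\nu
 \le\tfrac12\|g_k\|_\nu+\tfrac32\bigl(\|e_k\|_\nu+\eta\bigr).
\]
Lemma~\ref{lem:reg}(c) gives $|g_0|\le C$. By induction,
\begin{equation}\label{eq:gN}
 \|g_N\|_\nu\le C2^{-N}+3\eta+3\max_{k<N}\|e_k\|_\nu .
\end{equation}

\smallskip\noindent\emph{Step 2: the shortfall is small in $L^2(B_{2R})$.}
For $s\in B_{2R}$, let $\Delta_k(s):=\max_a|f_k(s,a)|$. By
\eqref{eq:eta}, the function $q_k(s,\cdot)$ is within $\Delta_k(s)+\eta$
of $\beta(\widehat Q^{\pi_k}(s,\cdot)-v_k(s))$, which is maximized by
$\pi_{k+1}(s)$. Thus
\begin{equation}\label{eq:ek}
 e_k\le2\Delta_k+2\eta\qquad\text{on }B_{2R}.
\end{equation}
Within distance $h\le h_A$ of an action attaining $\Delta_k(s)$, we have
$|f_k(s,\cdot)|\ge(\Delta_k(s)-Lh)_+$. By A3(b),
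\[
 c_h\int_{B_{2R}}(\Delta_k-Lh)_+^2\,\bar\mu\,ds
 \le\|f_k\|_{L^2(\mu)}^2\le\beta^2\epsilon^2 .
\]
The triangle inequality in $L^2(B_{2R},\bar\mu)$ and the bound
$\bar\mu\ge m_R$ now give
\[
 m_R^{1/2}\|\Delta_k\|_{L^2(B_{2R})}
 \le c_h^{-1/2}\beta\epsilon+hL\,\bar\mu(B_{2R})^{1/2}.
\]
Taking the infimum over $h$ shows that
$\|\Delta_k\|_{L^2(B_{2R})}\le\Omega(\epsilon)$.

\smallskip\noindent\emph{Step 3: the shortfall is small in $L^2(\nu)$.}
The action-independent terms of $q_k$ cancel in $e_k$, leaving
\[
 e_k(s)=\max_ap(s,a)-p(s,\pi_{k+1}(s)),\qquad p:=r+b\cdot\nabla v_k .
\]
By A1, A2(b) and Lemma~\ref{lem:reg}(c), the function $e_k$ is bounded
and Lipschitz on $\R^d$, with a constant $C_1\ge2$ that has the
dependencies of $C$. So $z:=(e_k-2\eta)_+/C_1$ is $1$-Lipschitz with
values in $[0,1]$. By \eqref{eq:ek}, we have $z\le\Delta_k$ on $B_{2R}$.
Lemma~\ref{lem:lip} and Step~2 give
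\[
 \|e_k\|_\nu\le2\eta+C_1\|z\|_\nu
 \le2\eta+Ce^{-R}+C\min\{1,\beta\,\Omega(\epsilon)^2\}^{1/(d+1)} .
\]
Substitute this into \eqref{eq:gN} and then into \eqref{eq:master}, and
recall that $\eta=C\dt$. The resulting bound on $J-V^{\pi_N}(x)$ does not
depend on the competing control. Taking the supremum over controls proves
the upper bound. The lower bound holds because the Lipschitz feedback
$\pi_N$ is admissible.
\end{proof}

\end{document}
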